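# Facial Reduction as Optimal Shrinkage in High-Dimensional Single Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The facially reduced Euclidean distance matrix model for single source localization lets the sensors move, although their positions are known exactly. We ask why this can improve the estimate of the source, and by how much.

Suppose the dimension and the number of sensors grow proportionally, the array is well conditioned and lies near a sphere, the range noise is Gaussian, and the source has a uniformly random direction. We find the exact limiting error of the model with least squares recovery. It is strictly smaller than that of squared least squares, and it decreases as the weight on the sensor distances decreases. If the weight tends to zero slowly, the model is asymptotically *optimal among all estimators*, with no knowledge of the noise level. It then beats maximum likelihood by a factor that approaches two as the noise grows. For isotropic arrays with a fixed proportion of redundant sensors, the same optimality fails without facial reduction.

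In fixed dimension we prove a second, smaller gain at low noise, for spherical designs surrounding the source.

**Keywords:** single source localization, Euclidean distance matrix, facial reduction, ridge regression, Bayes risk, spherical design.

**AMS subject classifications:** 90C22, 15A83, 62C20, 62J07

## 1 Introduction

We consider the problem of locating a source in $\mathbb R^r$ from noisy distances to $n$ sensors at known positions. Sremac, Wang, Wolkowicz and Pettersson [13] compare three models.

- The *squared least squares* model, **SLS**, keeps the sensors fixed.
- The *nearest Euclidean distance matrix* model, **NEDM**, lets them move freely.
- The *facially reduced* model, **FNEDM**, lets them move by an affine map. A weight $\alpha$ penalizes changes in their mutual distances.

The theory in [13] treats **FNEDM** as an approximation of **SLS** that becomes exact as $\alpha\to\infty$. Yet in the experiments there, **FNEDM** is generally the most accurate of the three. *Why should it help to give up exact information, and how much can be gained?*

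In high dimension the answer is shrinkage. We show that **SLS** and **FNEDM** asymptotically choose two points on the same path of ridge estimators. **SLS** stops too early. **FNEDM** moves further as $\alpha$ decreases, and in the limit it stops exactly at the optimal point, whatever the spectrum of the array. No estimator does better, even one that knows the noise level and the distance of the source from the centroid. These statements hold under Assumption 3.1, for weights with $\alpha^4r\to\infty$, and with the source recovered by least squares. Procrustes recovery provably misses the optimum. So do free sensors with the same small weights, for isotropic arrays with $\lim n/r>1$.

In fixed dimension and at low noise the answer is reweighting. For spherical designs of sufficient strength and $\alpha\ge1$, **FNEDM** with Procrustes recovery beats **SLS** at every source in the enclosed ball other than the centre. This holds for both additive and multiplicative range noise.

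The **SLS** problem was solved globally in [2]. Its low-noise error is compared with that of maximum likelihood in [8], and reweighting is known to make it efficient at low noise [3]. A faster algorithm for the facially reduced model is given in [12]. With fixed sensors, the relation between linear and quartic localization criteria is studied in [10, 14], and the ridge path appears explicitly in [14]. Explicit shrinkage rules for denoising an entire distance matrix are proposed in [11, 15].

The benefit of shrinkage goes back to [7]. Estimation under a norm constraint is treated in [9], and Dicker [5] proves that tuned and adaptive ridge estimators are asymptotically minimax in Gaussian linear regression. The optimality of ridge estimators is therefore not our contribution. What is new is that a rank-constrained distance matrix problem, with no shrinkage term in its objective, finds the optimal ridge estimator by itself. We know of no earlier analysis of the statistical error of **FNEDM**.

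### 1.1 Outline

Section 1.2 states the models. In Section 2 we solve a simplified form of **FNEDM** exactly. Section 3 contains the high-dimensional results: the error of **FNEDM** in Section 3.1, the matching lower bound in Section 3.2, and free sensors in Section 3.3. Section 4 treats fixed dimension.

### 1.2 Preliminaries

Norms are Euclidean or Frobenius unless marked. We write $e$ for the vector of ones and $J=I-ee^T/n$. For $u,v\in\mathbb R^n$ we set $\langle u,v\rangle_n=u^Tv/n$, with norm $\|\cdot\|_n$, and $\operatorname{ave}(u)=\langle u,e\rangle_n$.

The sensors $p^1,\dots,p^n$ are the rows of $P\in\mathbb R^{n\times r}$. Throughout, $P^Te=0$ and $S:=P^TP/n\succ0$. We put $\|b\|_S=\|S^{1/2}b\|$ for vectors and $\|\Delta\|_S=\|S^{1/2}\Delta S^{1/2}\|$ for symmetric matrices. The source is $x^*$, and
$$\bar d_i=\|x^*-p^i\|,\qquad d_i=\bar d_i+\varepsilon_i,\qquad \xi_i=d_i^2-\bar d_i^2 .$$

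For trial sensors given by the rows $T_i$ of $T\in\mathbb R^{n\times r}$, and a trial source $y$, let
$$f(T,y)=\alpha^2\sum_{i<j}\big(\|T_i-T_j\|^2-\|p^i-p^j\|^2\big)^2+\sum_i\big(\|T_i-y\|^2-d_i^2\big)^2 .$$
All three models minimize $f$.

- **SLS** requires $T=P$. Its solution is denoted $x_{\rm SLS}$.
- **FNEDM** requires $T=PA^T$ for some $A\in\mathbb R^{r\times r}$. This is the face of the semidefinite cone in [13, Theorem 3.6].
- **NEDM** has no constraint. We give it the same weight $\alpha$; in [13] it has $\alpha=1$.

Since $f$ is translation invariant, we may take $T^Te=0$. The source is recovered as $Q^Ty$, where $Q$ minimizes $\|TQ-P\|$. The *least squares* estimate $x_L$ uses $Q=T^\dagger P$. The *Procrustes* estimate $x_P$ restricts $Q$ to be orthogonal.

The semidefinite variable of **FNEDM** is
$$R=\begin{bmatrix}M&b\\ b^T&c\end{bmatrix}=\begin{bmatrix}A&y\end{bmatrix}^T\begin{bmatrix}A&y\end{bmatrix},\qquad \Delta:=M-I,$$
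which we abbreviate to $R=(M,b,c)$. It ranges over the singular positive semidefinite matrices. The *convex relaxation* allows all $R\succeq0$. If $M\succ0$, then
$$x_L=M^{-1}b,\qquad\text{and}\qquad x_P=M^{-1/2}b\ \text{ when $S$ is a multiple of } I. \tag{1.1}$$
The first formula uses $Q=A^{-T}$. The second uses the orthogonal polar factor of $A$.

## 2 Ridge Formulation

Let $\beta=\alpha^2n$ and $z_i=d_i^2-\|p^i\|^2$. Ordinary linear regression gives
$$z=\|x^*\|^2e-2Px^*+\xi=\hat c\,e-2P\hat b+w,\qquad e^Tw=0,\quad P^Tw=0 .$$
Thus $\hat c=\|x^*\|^2+\operatorname{ave}(\xi)$, $\ \hat b=x^*-S^{-1}P^T\xi/(2n)$, and $\|w\|_n\le\|\xi\|_n$. The *ridge path* is
$$x(\lambda)=(S+\lambda I)^{-1}S\hat b,\qquad t(\lambda)=x(\lambda)^TS^{-1}x(\lambda),\qquad\lambda\ge0 .$$
Write $F(R)=f/n$ for the objective of **FNEDM**, and define the simplified objective
$$F_0(R)=2\beta\|\Delta\|_S^2+4\|b-\hat b\|_S^2+(c-\hat c)^2 .$$

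**Lemma 2.1.** *Let $T^Te=0$, $E=(TT^T-PP^T)/n$ and $u=n\operatorname{diag}(E)$. Then*
$$\frac fn=2\beta\|E\|^2+\beta\big(\|u\|_n^2+\operatorname{ave}(u)^2\big)+\big\|u-2Ty+\|y\|^2e-z\big\|_n^2, \tag{2.1}$$
$$\frac fn\ge2\beta\|E\|^2+\frac{\beta}{1+\beta}\big\|2Ty-\|y\|^2e+z\big\|_n^2. \tag{2.2}$$
*For **FNEDM** we have $u=u(\Delta):=\operatorname{diag}(P\Delta P^T)$. For every symmetric $R$,*
$$F(R)\ge\frac\beta{1+\beta}\big(F_0(R)+\|w\|_n^2\big),\qquad F(R)=F_0(R)+\|w\|_n^2\ \text{ if }u(\Delta)=0. \tag{2.3}$$

*Proof.* The residual of the pair $i,j$ is $u_i+u_j-2nE_{ij}$. Squaring, summing and using $Ee=0$ gives (2.1). The inequality $\beta\|u\|^2+\|u-v\|^2\ge\frac\beta{1+\beta}\|v\|^2$ gives (2.2). For **FNEDM**, substitute $E=P\Delta P^T/n$, $Ty=Pb$ and $\|y\|^2=c$. Then $\|E\|=\|\Delta\|_S$ and
$$\|2Pb-ce+z\|_n^2=4\|b-\hat b\|_S^2+(c-\hat c)^2+\|w\|_n^2 .\qquad\square$$

In particular $F$ is a strictly convex quadratic. The simplified problem has an explicit solution.

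**Lemma 2.2.** *Let $\lambda>0$, $x=x(\lambda)$, $t=t(\lambda)$, $q=S^{-1}x$ and $\nu=\lambda\beta/(\beta+t)$.*

1. *Suppose that*
$$\|x\|^2+\frac{\lambda t^2}{\beta+t}-\hat c-2\nu=0. \tag{2.4}$$
*Define $R^\circ=(I+\Delta^\circ,b^\circ,c^\circ)$ by $\Delta^\circ=\frac{\lambda}{\beta+t}qq^T$, $\ b^\circ=\hat b-\nu q$ and $c^\circ=\hat c+2\nu$. Then $R^\circ\succeq0$ has rank $r$, and $(I+\Delta^\circ)^{-1}b^\circ=x$. For all $R\succeq0$,*
$$F_0(R)\ge F_0(R^\circ)+2\beta\|\Delta-\Delta^\circ\|_S^2+4\|b-b^\circ\|_S^2. \tag{2.5}$$
2. *If instead $\|x\|^2=\hat c+2\lambda$, then $x$ is the unique solution of **SLS**.*

*Proof.* Let $v=(x^T,-1)^T$. Since $\hat b=x+\lambda q$, we have $(I+\Delta^\circ)x=b^\circ$. Equation (2.4) says that $x^Tb^\circ=c^\circ$. Hence $R^\circ v=0$. As $I+\Delta^\circ\succ0$, the matrix $R^\circ$ is positive semidefinite of rank $r$.

The derivative of $F_0$ at $R^\circ$ in the direction $\dot R=(\dot M,\dot b,\dot c)$ is
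$$4\nu\,(x^T\dot Mx-2x^T\dot b+\dot c)=4\nu\,v^T\dot Rv .$$
For $\dot R=R-R^\circ$ this equals $4\nu\,v^TRv\ge0$. Expanding the quadratic $F_0$ gives (2.5).

For Item 2, repeat the calculation with $\Delta=\Delta^\circ=0$ and $\nu=\lambda$, and use the equality in (2.3). $\square$

The lemma displays the mechanism. Apart from lower order terms, **SLS** selects $\lambda$ by $\|x(\lambda)\|^2=\hat c$. When $\beta\ll t$, equation (2.4) instead selects it by $x(\lambda)^T\hat b=\hat c$. The second rule turns out to be the optimal one.

## 3 Accuracy in High Dimension

**Assumption 3.1.** *The numbers $\gamma\ge1$ and $\tau,\sigma>0$ are fixed, and $r\to\infty$.*

1. *$n/r\to\gamma$.*
2. *The eigenvalues of $S$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a measure $\mu$.*
3. *$\max_i\big|\|p^i\|^2/r-1\big|\to0$.*
4. *$x^*$ is uniform on the sphere $\|x\|^2=\tau r$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $x^*$.*

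The sensors are deterministic. Examples include regular simplices, cross-polytopes, and typical Gaussian samples with $\gamma>1$. We measure accuracy by
$$\operatorname{loss}(x)=\min\big\{\|x-x^*\|^2/\|x^*\|^2,\ 4\big\}.$$
The truncation only prevents rare events from dominating expectations. Define
$$\lambda_0=\frac{\sigma^2(1+\tau)}{\gamma\tau},\qquad \rho(\lambda)=\int\frac{\lambda^2+\lambda_0s}{(s+\lambda)^2}\,d\mu(s),\qquad \rho_0=\rho(\lambda_0)=\int\frac{\lambda_0}{s+\lambda_0}\,d\mu(s),$$
$$h(\lambda)=\int\frac{d\mu(s)}{s+\lambda},\qquad m_j(\lambda)=\int\frac{s^j(s+\lambda_0)}{(s+\lambda)^2}\,d\mu(s),\quad j=0,1 .$$
The functions $h,m_0,m_1$ are strictly decreasing, and $m_1(0)>1>m_1(\lambda_0)$. Let $\lambda_\infty\in(0,\lambda_0)$ solve $m_1(\lambda)=1$.

For $0\le\alpha<\infty$, let $\lambda_\alpha$ be the positive root of
$$(\lambda_0-\lambda)\,h(\lambda)\,m_0(\lambda)=\frac{\alpha^2\gamma}{\tau}\big(1-m_1(\lambda)\big). \tag{3.1}$$
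The left side is positive and strictly decreasing on $[0,\lambda_0)$, and negative beyond $\lambda_0$. For $\alpha>0$ the right side is strictly increasing and vanishes at $\lambda_\infty$. So the root is unique, and the difference of the two sides changes sign there. As $\alpha$ goes from $0$ to $\infty$, the root decreases strictly from $\lambda_0$ to $\lambda_\infty$.

We use $O_P$ and $o_P$ in their usual sense. A quantity is *of order* $a_r$ if its ratio to $a_r$ lies between two positive constants with probability tending to one.

**Lemma 3.2.** *Under Assumption 3.1, $\|\xi\|_n=O_P(\sqrt r)$ and $\hat c=\tau r+O_P(\sqrt r)$. There are independent standard Gaussian vectors $g_1,g_2$ such that, in norm,*
$$x^*=\sqrt\tau\,g_1+o_P(\sqrt r),\qquad \hat b=\sqrt\tau\big(g_1+\sqrt{\lambda_0}\,S^{-1/2}g_2\big)+o_P(\sqrt r).$$
*If $\hat\lambda\to\lambda>0$ in probability, then $\|x(\hat\lambda)-x(\lambda)\|=o_P(\sqrt r)$ and, in probability,*
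$$\frac{\|x(\hat\lambda)\|^2}{\tau r}\to m_1(\lambda),\qquad \frac{t(\hat\lambda)}{\tau r}\to m_0(\lambda),\qquad\frac{\|x(\hat\lambda)-x^*\|^2}{\tau r}\to\rho(\lambda).$$

*Proof.* Concentration on the sphere gives $\max_i|(p^i)^Tx^*|=O_P(\sqrt{r\log r})$. It also gives a constant $\kappa>0$ such that this maximum exceeds $r^{3/4}$ with probability at most $2ne^{-\kappa\sqrt r}$. Outside that event,
$$\bar d_i^2=(1+\tau+o(1))\,r\quad\text{uniformly in }i. \tag{3.2}$$
Since $\xi_i=2\bar d_i\varepsilon_i+\varepsilon_i^2$, we get
$$\big\|\xi-2\sqrt{(1+\tau)r}\,\varepsilon\big\|_n=o_P(\sqrt r). \tag{3.3}$$
Write $x^*=\sqrt{\tau r}\,g_1/\|g_1\|$, and put $g_2=-S^{-1/2}P^T\varepsilon/(\sigma\sqrt n)$. The claims about $\xi$, $\hat c$, $x^*$ and $\hat b$ follow.

The map $\lambda\mapsto x(\lambda)$ is Lipschitz with constant $O(\|\hat b\|)$. For fixed $\lambda$, the three limits follow from Chebyshev's inequality in an eigenbasis of $S$. $\square$

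### 3.1 Analysis of FNEDM

**Theorem 3.3.** *Let Assumption 3.1 hold. Use weights $\alpha_r\to\alpha\in[0,\infty)$ with $\alpha_r^4r\to\infty$. Then:*

1. *With probability tending to one, **FNEDM** has a unique solution $R$, and this is also the solution of its convex relaxation.*
2. *Its least squares estimate satisfies $\|x_L-x(\lambda_\alpha)\|=o_P(\sqrt r)$, and $\operatorname{loss}(x_L)\to\rho(\lambda_\alpha)$ in probability.*
3. *Likewise $\|x_{\rm SLS}-x(\lambda_\infty)\|=o_P(\sqrt r)$, and $\operatorname{loss}(x_{\rm SLS})\to\rho(\lambda_\infty)$ in probability.*
4. *The map $\alpha\mapsto\rho(\lambda_\alpha)$ is strictly increasing on $[0,\infty]$, and equals $\rho_0$ at $\alpha=0$.*

*Proof.* The hypotheses give
$$\beta\to\infty,\qquad\beta=O(r),\qquad r/\beta=o(\beta). \tag{3.4}$$
The plan is to find a feasible point near $R^\circ$ at which $u(\Delta)=0$, and then to apply (2.3) and (2.5).

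*Step 1: the ridge parameter.* Let $a=\alpha^2\gamma/\tau=\lim\beta/(\tau r)$. The definitions give $m_1+\lambda m_0=1+(\lambda_0-\lambda)h$. By Lemma 3.2, the left side of (2.4), divided by $\tau r$, converges at each fixed $\lambda>0$ to
$$m_1-1+\frac{\lambda m_0^2}{a+m_0}=\frac{(\lambda_0-\lambda)hm_0-a(1-m_1)}{a+m_0}.$$
This limit changes sign at $\lambda_\alpha$. So, with probability tending to one, (2.4) has a root $\hat\lambda$, and we may choose $\hat\lambda\to\lambda_\alpha$ in probability.

Use this root in Lemma 2.2. Then $t$, $\|q\|^2$ and $\|b^\circ\|^2$ are of order $r$. The nonzero eigenvalue $\delta$ of $\Delta^\circ$ is of order one. Moreover
$$F_0(R^\circ)=2\beta\hat\lambda^2\,\frac{t^2+2\beta t+2\beta}{(\beta+t)^2}$$
is of order $\beta$.

*Step 2: removing $u$.* Let $\Delta^1$ be the projection of $\Delta^\circ$ onto $\{\Delta:u(\Delta)=0\}$ in the norm $\|\cdot\|_S$. We claim that
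$$\|\Delta^1-\Delta^\circ\|_S=o_P(1). \tag{3.5}$$
Let $\mathcal L$ be the span of the $n$ matrices $S^{-1/2}p^i(p^i)^TS^{-1/2}$. The left side of (3.5) is $\hat\lambda/(\beta+t)=O_P(1/r)$ times the norm of the projection of $S^{-1/2}xx^TS^{-1/2}$ onto $\mathcal L$.

By Lemma 3.2, $S^{-1/2}x=g+o_P(\sqrt r)$, where $g$ is centered Gaussian and its covariance $\Gamma$ has bounded operator norm. For an orthonormal basis $(A_j)$ of the deterministic space $\mathcal L$,
$$\mathbb E\sum_j(g^TA_jg)^2=\sum_j\big(\langle A_j,\Gamma\rangle^2+2\operatorname{trace}(A_j\Gamma A_j\Gamma)\big)\le\|\Gamma\|^2+2n\|\Gamma\|_{\rm op}^2=O(r).$$
So the projection has norm $o_P(r)$, which proves (3.5).

*Step 3: restoring the rank.* For $\theta\in[\frac12,\frac32]$ put
$$\psi(\theta)=(b^\circ)^T(I+\theta\Delta^\circ)^{-1}b^\circ=\|b^\circ\|^2-\frac{\theta\delta}{1+\theta\delta}\,\frac{(q^Tb^\circ)^2}{\|q\|^2}.$$
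We have $\psi(1)=c^\circ$ and $q^Tb^\circ=(1+\delta)t$. Thus $-\psi'$ is of order $r$ throughout the interval.

By (3.5), replacing $\Delta^\circ$ by $\Delta^1$ changes $\psi$ uniformly by $o_P(r)$. The intermediate value theorem gives $\theta=1+o_P(1)$ with $(b^\circ)^T(I+\theta\Delta^1)^{-1}b^\circ=c^\circ$. Therefore $R'=(I+\theta\Delta^1,b^\circ,c^\circ)$ is positive semidefinite of rank $r$, and
$$F(R')=F_0(R')+\|w\|_n^2,\qquad F_0(R')=F_0(R^\circ)+o_P(\beta).$$

*Step 4: comparison.* Let $R$ be the unique minimizer of $F$ over the semidefinite cone. From $F(R)\le F(R')$, (2.3), (3.4) and $\|w\|_n^2=O_P(r)$,
$$F_0(R)\le F_0(R')+\frac{F_0(R')+\|w\|_n^2}{\beta}=F_0(R^\circ)+o_P(\beta).$$
Now (2.5) yields $\|\Delta-\Delta^\circ\|=o_P(1)$ and $\|b-b^\circ\|=o_P(\sqrt r)$. Since $I+\Delta^\circ\succeq I$, we obtain
$$M^{-1}b=x(\hat\lambda)+o_P(\sqrt r).$$

It remains to check the rank; compare [13, Theorem 3.11]. If $R\succ0$, then $R$ minimizes $F$ without constraints. In that case $F(R)\le F(I,\hat b,\hat c)=\|w\|_n^2$, and (2.3) gives $F_0(R)\le\|w\|_n^2/\beta=o_P(\beta)$. But $F_0(R)\ge F_0(R^\circ)$, which is of order $\beta$. So $R$ is singular with probability tending to one. With (1.1) and Lemma 3.2, this proves Items 1 and 2.

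For Item 3, the quantity $(\|x(\lambda)\|^2-\hat c-2\lambda)/(\tau r)$ converges to $m_1(\lambda)-1$, which changes sign at $\lambda_\infty$. Apply Item 2 of Lemma 2.2, and then Lemma 3.2. The truncation in the loss does not affect either limit, since $\rho(\lambda_\infty)\le4$ by $m_1(\lambda_\infty)=1$, and $\rho(\lambda_\alpha)$ is smaller by Item 4.

Item 4 follows from the monotonicity of $\lambda_\alpha$ and
$$\rho'(\lambda)=2(\lambda-\lambda_0)\int\frac{s}{(s+\lambda)^3}\,d\mu(s).\qquad\square$$

The choice $\alpha_r=r^{-1/8}$ attains $\rho_0$. It depends on none of $\sigma$, $\tau$, $\mu$. The choice $\alpha=1$ of [13] already improves strictly on **SLS**.

### 3.2 A Lower Bound for All Estimators

An *estimator* is any measurable function of $d$. It may depend on $P$, $\sigma$ and $\tau$. The maximum likelihood estimate $x_{\rm LS}$ minimizes $\sum_i(\|x-p^i\|-d_i)^2$ over $\mathbb R^r$.

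**Theorem 3.4.** *Let Assumption 3.1 hold, and let $\hat x$ be any sequence of estimators. Then:*

1. *$\liminf\mathbb E\operatorname{loss}(\hat x)\ge\rho_0$.*
2. *If $\|\hat x\|/\|x^*\|\to1$ in probability, then*
$$\liminf\mathbb E\operatorname{loss}(\hat x)\ge2-2\sqrt{1-\rho_0}=\frac{2}{1+\sqrt{1-\rho_0}}\,\rho_0>\rho_0 .$$
3. *Item 2 applies to $x_{\rm LS}$ and $x_{\rm SLS}$. It also applies to the Procrustes estimates of **FNEDM** and **NEDM**, for any weights with $\beta\ge1$.*

*Proof.* We use the van Trees argument [6], with vector fields tangent to the sphere. After projection onto the ball of radius $\sqrt{\tau r}$, the relative squared error is at most the original loss. So we may assume that $\hat x$ lies in this ball.

Let $v$ be a unit eigenvector of $S$ with eigenvalue $s$. On the sphere, define
$$X(x)=v-\frac{v^Tx}{\tau r}\,x,\qquad\text{so that}\qquad\operatorname{div}X=-\frac{(r-1)\,v^Tx}{\tau r}.$$
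Let $U$ be the derivative of the log-likelihood along $X$, plus $\operatorname{div}X$, evaluated at $x^*$. The likelihood is Lipschitz in $x$, so integration by parts on the sphere gives
$$\mathbb E\big[v^T(\hat x-x^*)\,U\big]=\mathbb E[v^TX]=1-1/r .$$
The score has conditional mean zero, and $X\perp x^*$. Hence
$$\mathbb E\,U^2=\frac1{\sigma^2}\sum_i\mathbb E\,\frac{(X^Tp^i)^2}{\bar d_i^2}+\frac{(r-1)^2}{\tau r^2}.$$
Each ratio in the sum is at most one, because $X^Tp^i=X^T(p^i-x^*)$ and $\|X\|\le1$. The event on which (3.2) fails therefore contributes $o(1)$. Also $\sum_i(X^Tp^i)^2=nX^TSX$ and $\mathbb E[X^TSX]\le s+O(1/r)$. Thus, uniformly in $v$,
$$\mathbb E\,U^2\le\frac{\gamma s}{\sigma^2(1+\tau)}+\frac1\tau+o(1)=\frac{s+\lambda_0}{\tau\lambda_0}+o(1).$$
By Cauchy–Schwarz, $\mathbb E\,(v^T(\hat x-x^*))^2\ge\tau\lambda_0/(s+\lambda_0)-o(1)$. Summing over an eigenbasis proves Item 1.

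For Item 2, rescale $\hat x$ to have norm $\sqrt{\tau r}$. This changes the expected loss by $o(1)$. Put $k=\mathbb E[\hat x^Tx^*]/(\tau r)$, so that the expected loss is $2-2k$. The estimator $k\hat x$ has expected loss $1-k^2$. By Item 1, $k\le\sqrt{1-\rho_0}+o(1)$.

For Item 3, comparison with the true configuration gives $f/n\le\|\xi\|_n^2=O_P(r)$ at an optimum of any of the three models. By (2.1), both $\operatorname{ave}(u)$ and $\operatorname{ave}(u)+\|y\|^2-\hat c$ are $O_P(\sqrt r)$. Thus $\|y\|^2=\tau r+O_P(\sqrt r)$, and Procrustes recovery preserves $\|y\|$.

Finally, the vector of distances from $x_{\rm LS}$ to the sensors is within $2\|\varepsilon\|_n=O_P(1)$ of $\bar d$ in the norm $\|\cdot\|_n$. Comparing norms gives
$$\sqrt{\|x_{\rm LS}\|^2+\operatorname{trace}S}=\sqrt{\tau r+\operatorname{trace}S}+O_P(1),$$
and $\operatorname{trace}S=O(r)$. $\square$

As $\sigma\to\infty$ we have $\rho_0\to1$, so the factor in Item 2 tends to two. For random sensors, the average over the direction of the source can be removed.

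**Corollary 3.5.** *Let the sensors be $n$ independent standard Gaussian vectors, translated to have centroid zero, with $n/r\to\gamma>1$. Let $\varepsilon\sim N(0,\sigma^2I)$ be independent of them. Then the limits of the losses in Theorem 3.3 hold for every deterministic source with $\|x^*\|^2=\tau r$. With $\alpha_r=r^{-1/8}$, the least squares estimate of **FNEDM** is asymptotically minimax over this sphere.*

*Proof.* Items 1–3 of Assumption 3.1 hold almost surely, with $\mu$ the Marchenko–Pastur law of ratio $1/\gamma$. This follows from the Marchenko–Pastur theorem, the convergence of the extreme eigenvalues to $(1\pm\gamma^{-1/2})^2$ [1], and chi-square tail bounds.

The law of the sensors is rotation invariant, and the estimates are equivariant whenever they are unique. So the limiting law of the loss is the same for a fixed source as for a uniform one. The maximum risk of any estimator is at least its average risk. By Theorem 3.4 and Fatou's lemma, the latter is at least $\rho_0-o(1)$. $\square$

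### 3.3 The Model without Facial Reduction

Free sensors also produce shrinkage, but with the wrong parameter.

**Theorem 3.6.** *Let Assumption 3.1 hold with $S=I$. Let $\alpha_r\to0$ and $\alpha_r^4r\to\infty$. The least squares estimate from any global minimizer of **NEDM** satisfies*
$$\|x_L-x(\gamma\lambda_0)\|=o_P(\sqrt r),\qquad\operatorname{loss}(x_L)\to\rho(\gamma\lambda_0)=\frac{\gamma^2\lambda_0^2+\lambda_0}{(1+\gamma\lambda_0)^2}\quad\text{in probability}.$$
*This limit exceeds $\rho_0$ whenever $\gamma>1$.*

*Proof.* Let $\Pi=PP^T/n$, a projector of rank $r$. Define
$$\hat g=-\frac{Jz}{2\sqrt n},\qquad k=\frac{\hat g}{\sqrt{\hat c}},\qquad a=\frac{\Pi k}{\|\Pi k\|},\qquad W_1=\Pi-aa^T,\qquad Y_1=W_1+kk^T .$$
Then $W_1$ is a projector of rank $r-1$ that annihilates $a$ and $k$. We have $\Pi\hat g=P\hat b/\sqrt n$. By Lemma 3.2 and (3.3),
$$\|k\|^2\to1+\gamma\lambda_0,\qquad(a^Tk)^2\to1+\lambda_0 .$$

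We first build a comparison configuration. The entries of $Px^*$, $\xi$ and $\Pi\xi$ are uniformly $O_P(\sqrt{r\log r})$. For $\Pi\xi$, apply Gaussian tail bounds, conditionally on $x^*$, to the part linear in $\varepsilon$. The other part has Euclidean norm $O_P(\sqrt n)$. Since $P\hat b=Px^*-\Pi\xi/2$, it follows that
$$\max_i n(k_i^2+a_i^2)=O_P(\log r).$$

Let $T^1=\sqrt n\,[\,V\ \ k\,]$, where $VV^T=W_1$ and $V$ has $r-1$ columns, and let $y^1=(0,\dots,0,\sqrt{\hat c})^T$. Row $i$ of $T^1$ has squared norm $\|p^i\|^2+n(k_i^2-a_i^2)$. So there is a diagonal matrix $\Omega$, with entries uniformly $O_P(\log r/r)$, such that row $i$ of $T^2=(I+\Omega)T^1$ has norm $\|p^i\|$. In particular $\|\Omega\|=o_P(1)$. Direct substitution gives
$$\frac{f(T^2,y^1)}n=2\beta\|(I+\Omega)Y_1(I+\Omega)-\Pi\|^2+\|\Omega Jz\|_n^2=2\beta\|H\|^2+o_P(\beta),$$
where $H=aa^T-kk^T$.

Now let $(T,y)$ be a centered minimizer. Put $Y=TT^T/n$, $\ g=Ty/\sqrt n$ and $c=\|y\|^2$. By (2.2) and $\beta=o(r)$,
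$$\|Y-\Pi\|^2\le\|H\|^2+o_P(1),\qquad4\|g-\hat g\|^2+(c-\hat c)^2=O_P(\beta)=o_P(r).$$
Hence $gg^T/c=kk^T+o_P(1)$. The matrix $W=Y-gg^T/c=T(I-yy^T/c)T^T/n$ is positive semidefinite of rank at most $r-1$. Since $Y-\Pi=W-W_1-H+o_P(1)$ and $W_1H=0$,
$$\|W-W_1\|^2\le2\langle W,H\rangle+o_P(1). \tag{3.6}$$

The nonzero eigenvalues of $H$ are roots of
$$\kappa^2-(1-\|k\|^2)\kappa-\big(\|k\|^2-(a^Tk)^2\big).$$
The product of the roots is nonpositive, and the value at $\kappa=1$ is $(a^Tk)^2$. So $H$ has at most one positive eigenvalue $\kappa$, and $\kappa$ stays bounded away from one from below.

If there is no such eigenvalue, then $\langle W,H\rangle\le0$. Otherwise let $v$ be its unit eigenvector. Then $W_1+vv^T$ is a projector of rank $r$, so the Eckart–Young theorem gives $\|W-W_1-vv^T\|^2\ge1$. Equivalently, $2v^TWv\le\|W-W_1\|^2$. Therefore $2\langle W,H\rangle\le\kappa\|W-W_1\|^2$.

In both cases (3.6) gives $W=W_1+o_P(1)$, and so $Y=Y_1+o_P(1)$. Both $Y$ and $Y_1$ have rank at most $r$, and $Y_1$ has $r$ eigenvalues bounded away from zero. Thus $\|Y^\dagger-Y_1^\dagger\|_{\rm op}=o_P(1)$, and
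$$x_L=\frac{P^TY^\dagger g}{\sqrt n}=\frac{P^T\hat g}{\sqrt n\,\|k\|^2}+o_P(\sqrt r)=\frac{\hat b}{1+\gamma\lambda_0}+o_P(\sqrt r).$$
Lemma 3.2 gives the loss, and $\rho$ has its unique minimum at $\lambda_0$. $\square$

For example, take $S=I$, $\gamma=4$, $\tau=1$ and $\sigma^2=2$, so that $\lambda_0=1$. The formulas above give the following limits, with least squares recovery.

| Model | Limiting loss |
|---|---|
| **FNEDM**, $\alpha_r=r^{-1/8}$ (optimal) | $0.500$ |
| **FNEDM**, $\alpha=1$ | $0.563$ |
| **SLS** | $0.586$ |
| **NEDM**, $\alpha_r=r^{-1/8}$ | $0.680$ |

## 4 Accuracy in Fixed Dimension

We now fix $r\ge2$ and let the noise level $\eta$ tend to zero. Assume that
$$\xi_i=\eta\,\bar d_i^{\,k}\zeta_i+O(\eta^2),$$
where the $\zeta_i$ are independent and bounded, with mean zero and variance one. Additive range noise corresponds to $k=1$. The multiplicative noise used in the experiments of [13] corresponds to $k=2$.

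A *spherical $m$-design* is a finite subset of the unit sphere on which every polynomial of degree at most $m$ has the same average as on the sphere. A regular $n$-gon is an $(n-1)$-design, and the icosahedron is a $5$-design. Every $5$-design has $n\ge r(r+1)$ [4]. So the condition on $\alpha$ in Item 1 below holds for all $\alpha\ge1$.

**Theorem 4.1.** *Let the sensors form a spherical $(4+k)$-design, and let $0<\ell:=\|x^*\|\le1$. Let $x_P$ be the Procrustes estimate of **FNEDM**. Put $B=2\alpha^2n(1+1/r)$ and*
$$G=\lim_{\eta\to0}\eta^{-2}\big(\mathbb E\|x_{\rm SLS}-x^*\|^2-\mathbb E\|x_P-x^*\|^2\big).$$

1. *If $k\in\{1,2\}$ and $\alpha^2n\ge r(r+1)$, then $\displaystyle G\ge\frac{k\,r(r-1)\,\ell^2}{16\,n\,(1+B)}>0$.*
2. *If $k=0$, then $G<0$.*

*Proof.* Choose coordinates with $x^*=(\ell,0,\dots,0)^T$. We identify a polynomial in $p=(p_1,\dots,p_r)$ with its vector of values at the sensors. Put
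$$\omega=\frac1{1+B},\qquad N=\frac{(r-1)(r+2)}2,\qquad Z=\frac{r+2}2(rp_1^2-1),\qquad K_0=1+r\ell^2 .$$
We use the spherical averages
$$\operatorname{ave}(p_1^2)=\frac1r,\qquad\operatorname{ave}(p_1^4)=3\operatorname{ave}(p_1^2p_2^2)=\frac3{r(r+2)},\qquad\operatorname{ave}(p_1^2Z)=\frac{r-1}r,\qquad\operatorname{ave}(Z^2)=N .$$

*Step 1: linearization.* Let $R^*=(I,x^*,\ell^2)$. Write $R=R^*+(\Delta,\dot b,\dot c)$ and $q(p)=p^T\Delta p-2\dot b^Tp+\dot c$. On a $4$-design,
$$2\|\Delta\|_S^2+\operatorname{ave}(u)^2=(1+2/r)\|u\|_n^2 .$$
So (2.1) becomes $F=B\|u\|_n^2+\|q-\xi\|_n^2$.

Near $R^*$ the feasible set is a smooth hypersurface with tangent hyperplane $q(x^*)=0$. Minimizing $F$ is a nearest point projection onto it, in a fixed Euclidean norm. Up to $O(\|\xi\|^2)$, we may therefore minimize over the tangent hyperplane.

Decompose $q=q_0+a(\|p\|^2-1)+q_1+q_2$, where $q_j$ is harmonic and homogeneous of degree $j$. Let $\xi^{(j)}$ be the corresponding orthogonal components of $\xi$. Then $u=a+q_2$ and $\dot c=q_0-a$. The constraint reads
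$$q_0-(1-\ell^2)a+\langle q_1,r\ell p_1\rangle_n+\langle q_2,\ell^2Z\rangle_n=0 .$$
With a Lagrange multiplier $\nu$, the solution is
$$q_0=\xi^{(0)}-\nu,\qquad q_1=\xi^{(1)}-\nu r\ell p_1,\qquad q_2=\omega(\xi^{(2)}-\nu\ell^2Z),\qquad a=\nu(1-\ell^2)/B,$$
$$\nu=\frac{\langle\xi,\,1+r\ell p_1+\omega\ell^2Z\rangle_n}{K},\qquad K=K_0+\omega N\ell^4+\frac{(1-\ell^2)^2}B .$$

By (1.1), the first order error of $x_P$ is $\dot b-\Delta x^*/2$. Its first coordinate is $\dot c/(2\ell)$, because $\|x_P\|^2=c$. Hence coordinate $j$ of this error is $-\frac12\langle\xi,\varphi_j\rangle_n$, where
$$\varphi_1=\frac{\theta(1+r\ell p_1+\omega\ell^2Z)-1}{\ell},\qquad\varphi_j=rp_j\Big(1+\frac{\omega(r+2)\ell}2\,p_1\Big)\quad(j\ge2), \tag{4.1}$$
and $\theta=(1+(1-\ell^2)/B)/K$.

For **SLS** the same calculation with $\Delta=0$ gives $\varphi_1^0=r(p_1-\ell)/K_0$ and $\varphi_j^0=rp_j$. Put $A=1+\ell^2$ and $V=\bar d^{\,2k}=(A-2\ell p_1)^k$. Then
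$$-4nG=\sum_{j=1}^r\operatorname{ave}\big(V(\varphi_j^2-(\varphi_j^0)^2)\big). \tag{4.2}$$
All polynomials here have degree at most $4+k$.

A direct calculation from (4.1) gives $\varphi_1-\varphi_1^0=\theta\omega\ell\chi$, where
$$\chi=Z+\delta(1+r\ell p_1),\qquad\delta K_0=(r+1)(1-y)-Ny,\qquad y=\frac{(1-\omega)\ell^2}{1-\omega\ell^2}\in[(1-\omega)\ell^2,\ell^2].$$
Each $\varphi_j-\varphi_j^0$ is orthogonal to $\varphi_j^0$, and is nonzero for $j\ge2$. If $k=0$, then $V=1$, and Item 2 follows.

From now on $k\in\{1,2\}$. The hypothesis gives $\omega<1/(2(r+1)^2)$. Put $C=kA^{k-1}$. Then $0\le V\le(2A)^k\le4C$ on the sphere, and the odd part of $V$ is $-2C\ell p_1$.

*Step 2: the coordinates $j\ge2$.* Expanding the square in (4.1), each of these $r-1$ terms of (4.2) is at most
$$C\omega\ell^2\big(-2r+r(r+2)\omega\big)\le-\tfrac74\,C\omega\ell^2r. \tag{4.3}$$

*Step 3: the first coordinate.* We have $0<\theta\le1$ and $-N\ell^2\le\delta K_0\le r+1$. In particular $\delta\ell^2\le1$. We also claim that
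$$\delta(1-r\ell^2)\ge-(r-1)/2 .$$
Write $\delta K_0=r+1-r(r+3)y/2$. This is positive when $r\ell^2\le1$, so only the case $r\ell^2>1$, $\delta>0$ needs checking. There
$$\delta K_0\le r+1-(1-\omega)(r+3)/2\le r-1 .$$
Moreover $\delta>0$ forces $(1-\omega)r\ell^2<2$, so $r\ell^2<3$ and $(r\ell^2-1)/K_0<1/2$. The claim follows.

The spherical averages now give $\operatorname{ave}((p_1-\ell)\chi)=0$ and
$$r\operatorname{ave}\big(p_1(p_1-\ell)\chi\big)=r-1+\delta(1-r\ell^2)\ge\frac{r-1}2,$$
$$r\ell\operatorname{ave}\big(p_1^2(p_1-\ell)\chi\big)=(r-1)\Big(\frac{2\delta\ell^2}{r+2}-\ell^2\Big)\le\frac{r-1}2 .$$
Since $V$ is $A-2\ell p_1$ or $A^2-4A\ell p_1+4\ell^2p_1^2$, with $A\ge1$, we conclude that $\operatorname{ave}(V\varphi_1^0\chi)\le0$.

Next, $\omega N\le1/4$ and
$$\omega\delta^2K_0\le\omega\max\{(r+1)^2,\ N^2/(r+1)\}\le r/4 .$$
So the first term of (4.2) is at most
$$4C\omega^2\ell^2\operatorname{ave}(\chi^2)=4C\omega^2\ell^2(N+\delta^2K_0)\le C\omega\ell^2(r+1)\le\tfrac32\,C\omega\ell^2r(r-1).$$
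Adding the $r-1$ bounds (4.3) gives $-4nG\le-\frac14C\omega\ell^2r(r-1)$. Since $C\ge k$, Item 1 follows. $\square$

Formula (4.1) explains the gain. In the directions transverse to the source, **FNEDM** multiplies the **SLS** weight of each sensor by a factor that is larger on the side facing the source. For $k>0$ those sensors have the more accurate squared distances. For $k=0$ they do not, and the same reweighting does harm.

## 5 Conclusion

Letting exactly known sensors move can improve localization for two separate reasons.

Under Assumption 3.1, it shrinks the estimate. With least squares recovery and a slowly vanishing weight, the facially reduced model attains the smallest possible limiting risk, and with high probability it is solved by its convex relaxation. Fixed sensors shrink too little. For isotropic arrays with $\gamma>1$, free sensors with the same weights shrink too much.

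In fixed dimension and at low noise, it reweights the measurements. We proved that this helps for spherical designs surrounding the source. Theorem 4.1 does not assert optimality, and it does not cover the irregular random arrays used in the experiments of [13].
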